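\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}

\title{VETO: Large-Margin Multi-label Trees Are Efficiently Learnable without the Hierarchy, but Not from Histogram Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multi-label decision trees in which linear tests send an example to one or more children, and the labels of the example are the leaves it reaches. Boosting theorems for such trees assume that a useful split is found in every node. We ask what can be learned without this assumption when the data are labeled, without noise, by a tree with $K$ leaves, depth $H$ and margin $\gamma$. First, we give a one-pass polynomial-time algorithm, VETO, that does not know the hierarchy and makes at most $2HK^3/\gamma^2$ mistakes on any such stream. Its predictor is a table of pairwise classifiers rather than a tree. Second, we prove a lower bound for label histograms, the per-label statistics behind common splitting criteria and losses. There are complete binary trees in dimension $d\ge K^2$, with margin $1/d$ and exactly $r$ labels per example, on which every statistical query algorithm restricted to per-label statistics needs $d^{(\log K)^{1/2-o(1)}}$ queries or inverse tolerance to noticeably beat random guessing in Precision@$r$, even when given the hierarchy. The same trees can be learned from polynomially many queries that ask whether an example has some label in a given set. Thus label co-occurrence, which is irrelevant to the optimal prediction for Precision@$r$, is necessary for efficient statistical query learning of these trees.
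\end{abstract}

\section{INTRODUCTION}

In extreme multi-label classification an example $x\in\R^d$ must be tagged with a subset $y$ of a very large label set $[K]=\{1,\dots,K\}$. Trees are a standard way to avoid evaluating one classifier per label, as one-against-all (OAA) does. The labels of one example may lie far apart in the tree, so a multi-label tree lets an example descend to several children of a node. In the LdSM model of \citet{ldsm} every child has a linear regressor. The example goes to each child whose regressor fires, and to the child with the highest score if none does. Label trees such as PLT \citep{plt} and Parabel \citep{parabel} also follow several paths. Usually neither the regressors nor the hierarchy is known in advance.

Existing accuracy guarantees for these trees are conditional. \textit{Boosting theorems} \citep{km,lom,ldsm} assume that a weakly informative split is found in every node. \textit{Regret bounds} \citep{wydmuch} take the hierarchy as given. The \textit{complexity results} of \citet{busa} concern the cost of a hierarchy rather than its accuracy. To our knowledge, it was open whether data labeled by a multi-way linear tree with unknown hierarchy can be learned in polynomial time at all. With one label per example this is easy, because any two labels are separated by a hyperplane \citep[see also][]{dss}. With several labels per example that argument fails. Each label is an intersection of halfspaces, and under a cryptographic assumption any super-constant number of halfspaces makes an intersection hard to learn \citep{dv}.

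A second question is which statistics of the data a learner needs. The optimal prediction for Precision@$r$ depends only on the probabilities $P(i\in y\mid x)$ of individual labels \citep{wydmuch,menon}, and the same holds for the Hamming loss \citep{demb}. Many training objectives accordingly involve one label at a time. The splitting criteria of LdSM and of multi-label random forests \citep{mlrf} are functions of the label histograms of the children. Likewise, the gradient of an OAA or softmax loss is a sum of per-label statistics. Is anything lost computationally by this restriction?

We answer both questions for noise-free data with a margin. Theorem~\ref{thm:online} shows that multi-way trees of any shape are learnable in polynomial time, without the hierarchy and without any weak hypothesis or distributional assumption. The proof rests on a detail of LdSM, the rule that no example stops at an internal node. The learned predictor has polynomial size, but it does not predict in logarithmic time. Theorem~\ref{thm:lower}, our main result, shows that statistical query learners restricted to per-label statistics need super-polynomially many queries or super-polynomial precision. This holds for a known hierarchy of logarithmic depth and an inverse polynomial margin, and it needs no complexity assumption. Theorem~\ref{thm:union} locates the obstacle. The same trees are easy to learn if a query may ask whether an example has \emph{some} label in a set, and per-label statistics suffice when every example follows a single path.

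We now turn to related work outside tree learning. Per-label queries are a multi-label form of correlational statistical queries \citep{bf}, here supplemented with unlabeled queries. For real-valued labels, nonlinear functions of the label are known to add power, for instance in single-index models \citep{damian}. \citet{daniely26} learns an unknown label hierarchy with a per-label loss, assuming that some labels are simple functions of the input and the others are simple functions of earlier labels. In a multi-way tree no label needs to be simple. Hardness results for intersections of halfspaces concern learning one label in isolation. They do not imply our lower bound, since the histograms of the other labels can reveal the halfspaces, as they do in single-path trees.

Several of our tools are borrowed. Restarting a refuted classifier at a later level follows online algorithms for decision lists and nested differences \citep{hsw,blum}. Perceptron updates with conditional means appear in \citet{bfkv}, and weight doubling in \citet{clarkson}. Computing a parity by a low-degree polynomial on typical inputs goes back to \citet{abfr}. This idea and its variants underlie hardness results for noisy halfspaces \citep{daniely16,dk}. The new ingredient in our lower bound is a recursion in which lower levels of a noise-free tree cancel the signal of upper levels in every label histogram at once.

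Section~\ref{sec:model} defines the model, Section~\ref{sec:results} states the results, Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:concl} concludes. Extensions and all proofs are in the Supplement.

\section{MODEL AND QUERIES}
\label{sec:model}

Examples lie in the Euclidean unit ball of $\R^d$. Thresholds are absorbed into a constant feature.

\begin{definition}[Multi-way tree]
A hierarchy is a rooted tree whose leaves are the $K$ labels and whose internal nodes have at least two children. We write $H$ for its depth. A multi-way tree is a hierarchy with a vector $w_v$, $\|w_v\|\le1$, at every non-root node $v$. An example $x$ starts at the root. From an internal node it moves to every child $v$ with $w_v\cdot x>0$. If there is no such child, it moves to the child with the largest score $w_v\cdot x$ (the fallback rule). Its label set $y(x)$ is the set of leaves that it reaches.
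\end{definition}

This is the routing rule of LdSM. Leaves that carry several labels are treated in the Supplement.

\begin{definition}[Margin]
An example $x$ has margin $\gamma\in(0,1]$ if the following holds at every internal node that it reaches: $|w_v\cdot x|\ge\gamma$ for all children $v$, and if the fallback rule is used, the largest score exceeds the others by at least $2\gamma$. The example is covered if the fallback rule is never used.
\end{definition}

We describe access to a labeled distribution by statistical queries \citep{kearns}.

\begin{definition}[Queries]
A union query consists of a function $\phi:\R^d\to[-1,1]$ and a set $S\subseteq[K]$. A valid answer at tolerance $\tau$ is any number within $\tau$ of
\[
\E\big[\phi(x)\,\one[y(x)\cap S\neq\emptyset]\big].
\]
A histogram query is a union query with $|S|=1$ or $S=[K]$.
\end{definition}

Label sets are nonempty, so $S=[K]$ gives the unlabeled statistic $\E[\phi(x)]$. If $\phi$ is the indicator of reaching a node of some candidate tree, the $K$ queries with $|S|=1$ give the label histogram of that node.

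For example, let $P_R,P_L$ be the probabilities that a binary split sends an example to the right and to the left. Let $P_R^i,P_L^i$ be these probabilities conditioned on $i\in y$. If every example has $r$ labels, put $\pi_i=P(i\in y)/r$. LdSM minimizes
\begin{equation}
J=\underbrace{|P_R-P_L|}_{\text{balancing term}}-\lambda_1\underbrace{\sum_i\pi_i|P_R^i-P_L^i|}_{\text{class integrity term}}+\lambda_2\underbrace{|P_R+P_L-1|}_{\text{multi-way penalty}},
\label{eq:J}
\end{equation}
and each of its terms can be estimated with $O(K)$ histogram queries.

The Precision@$\hat r$ of a predictor that outputs $\hat r$ labels is the expected fraction of them that belong to $y(x)$. With $r$ labels per example, random guessing has precision $r/K$.

\section{THEORETICAL RESULTS}
\label{sec:results}

We first record a property of the routing rule. We then state the positive results and the lower bound.

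\subsection{A General Property of Multi-way Routing}

For labels $i\ne j$, let $\ell_{ij}$ be the number of edges from leaf $i$ up to the lowest common ancestor of $i$ and $j$. Let $v_{ij}$ be the child of this ancestor on the path to $i$.

\begin{lemma}
\label{lem:closest}
Suppose that $i\notin y(x)$ and that $j$ minimizes $\ell_{ij}$ over $y(x)$. Then $x$ reaches $v_{ji}$ but not its sibling $v_{ij}$. If $x$ has margin $\gamma$, then $w_{v_{ij}}\cdot x\le-\gamma$.
\end{lemma}

Thus the true label closest to an absent label identifies a single hyperplane that excludes it. The learner does not know which true label is closest.

\subsection{Learning without the Hierarchy}

\begin{theorem}
\label{thm:online}
Consider any stream of examples labeled by a multi-way tree with margin $\gamma$. The learner knows only $K$ and $\gamma$.
\begin{enumerate}
\item[(a)] If the examples are covered, VETO (Algorithm~\ref{alg:train}) predicts the entire label set correctly in all but at most $2HK^2/\gamma^2$ rounds. It uses $O(K^2d)$ arithmetic operations per round.
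\item[(b)] In general, its committee version (Section~\ref{sec:alg}) errs in at most $2HK^3/\gamma^2$ rounds and uses $O(K^3d)$ operations per round.
\end{enumerate}
\end{theorem}

Since $H<K$, online-to-batch conversion \citep{littlestone} gives a distribution-free PAC learner with running time polynomial in $K$, $d$, $1/\gamma$ and $1/\epsilon$, for any number of labels per example.

\begin{remark}
It is essential that examples cannot stop at internal nodes. Otherwise a path whose side branches never fire computes an arbitrary intersection of $H$ halfspaces, and the other labels carry no information. Assuming local pseudorandom generators with polynomial stretch, such intersections are not learnable in polynomial time for any $H=\omega(1)$. This holds already when the halfspaces are clauses on the Boolean cube, which have inverse polynomial margin \citep{dv}.
\end{remark}

\begin{theorem}
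\label{thm:union}
Consider any distribution of covered examples labeled by a multi-way tree with margin $\gamma$, and let $\epsilon\in(0,1)$. There is a polynomial-time learner that does not know the hierarchy, makes $O(HK^2(K^2+d)/\gamma^2)$ union queries of tolerance $\epsilon\gamma/(32K^2\sqrt d)$, and outputs a predictor that equals $y(x)$ with probability at least $1-\epsilon$. If every example has exactly one label, histogram queries suffice, with $K$ times as many queries and $K$ times smaller tolerance.
\end{theorem}

\subsection{The Limits of Label Histograms}

The last statement of Theorem~\ref{thm:union} fails once examples may follow several paths.

\begin{theorem}
\label{thm:lower}
There are constants $c_0>0$ and $K_0$ such that the following holds. Let $K\ge K_0$ be a power of two, let $d\ge K^2$, and put
\[
\Lambda=d^{\,c_0\sqrt{\log K}/(\log\log K)^{5/2}}.
\]
There are an integer $1\le r\le K/\log_2K$ and a family $\mathcal F$ of labeled distributions on the unit ball of $\R^d$ with these properties.
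\begin{enumerate}
\item[(a)] Each member of $\mathcal F$ is labeled by a multi-way tree on one and the same complete binary hierarchy. Every example is covered, has margin $1/d$, and has exactly $r$ labels.
\item[(b)] Fix $1\le\hat r\le r$ and a learner that makes at most $\Lambda$ histogram queries of tolerance $1/\Lambda$. For some member of $\mathcal F$ and some valid answers, the expected Precision@$\hat r$ of its output is at most $r/K+1/\Lambda$.
\end{enumerate}
The learner may be adaptive, randomized and computationally unbounded. It may know the hierarchy and $\mathcal F$, and it may output any predictor.
\end{theorem}

By Theorem~\ref{thm:union}, union queries reach precision $1-\epsilon$ on the same family with $\mathrm{poly}(d,1/\epsilon)$ resources. The gap is super-polynomial whenever $K$ grows with $d$, however slowly. The difficulty is present already at the first split.

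\begin{corollary}
\label{cor:split}
For every member of $\mathcal F$, the root split of the labeling tree has class integrity term $1-o(1)$, while its balancing term and multi-way penalty are $o(1)$ as $K\to\infty$. Now let a learner output any binary split after at most $\Lambda$ histogram queries of tolerance $1/\Lambda$. For some member of $\mathcal F$ and some valid answers, the class integrity term of this split exceeds its balancing term by at most $1/\Lambda$ in expectation.
\end{corollary}

The boosting theorem of \citet{ldsm} calls for balanced splits whose class integrity term is bounded away from zero. On $\mathcal F$ a nearly perfect root split exists, but polynomially many evaluations of~\eqref{eq:J} at inverse polynomial accuracy cannot locate even a weak one.

\begin{remark}
Consider a loss of the form $f_0(\theta,x)+\sum_{i\in y}f_i(\theta,x)$. This includes every sum of per-label losses and, when $|y|=r$, the softmax loss averaged over the true labels. Each coordinate of its population gradient is a sum of $K+1$ histogram statistics. Theorem~\ref{thm:lower} therefore applies to polynomially many steps of gradient descent on any model of polynomial size, provided the derivatives of the $f_i$ are polynomially bounded and gradients carry adversarial errors of inverse polynomial size. It does not cover small-batch methods run at high precision \citep[see][]{abbe}. Nor does it cover routines that use the label set of an example jointly. PLT training is one such routine, and the per-example choice of directions in the LdSM implementation is another.
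\end{remark}

The construction behind Theorem~\ref{thm:lower} works as follows. Each node reads a secret group of parities, which tells it which children to keep. On typical inputs these parities are low-degree polynomials, so linear tests over monomials can follow the rule. On the rare atypical inputs the node keeps all children. Parities are invisible to statistical queries, but their truncations to typical inputs are not. We therefore let the subtrees thin out the labels of atypical inputs, with a slight bias that cancels the effect of truncation on every single label. The thinning uses the same construction one level down. It is needed only on rare inputs, so the visible signal shrinks geometrically with the depth.

\section{ALGORITHM}
\label{sec:alg}

For every ordered pair of distinct labels, VETO keeps a perceptron $u_{ij}$ and an estimate $\hat\ell_{ij}$ of $\ell_{ij}$. Label $j$ \emph{vetoes} label $i$ at $x$ if $u_{ij}\cdot x\le0$. No label vetoes itself. The prediction is the set of labels that nobody vetoes.

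Given the true set $y$, the \emph{witness} of a label $i\notin y$ is the label $j\in y$ with the smallest $\hat\ell_{ij}$, with ties broken by index. The pair $(i,j)$ has a \emph{positive violation} if $i\in y$ and $j$ vetoes $i$. It has a \emph{negative violation} if $i\notin y$ and its witness $j$ does not veto it. An example without violations is predicted correctly. Each violation triggers an update. A perceptron that exceeds its mistake bound is restarted, and its estimate is increased.

\begin{algorithm}[ht]
\caption{\textbf{VETO}}
\label{alg:train}
\begin{algorithmic}
\STATE \textbf{Input:} number of labels $K$; margin $\gamma$
\STATE \textbf{procedure Update}$(i,j,z)$
\STATE \quad $u_{ij}\leftarrow u_{ij}+z$; \ $count_{ij}\leftarrow count_{ij}+1$
\STATE \quad \textbf{if} $count_{ij}>B$ \textbf{then} $u_{ij}\leftarrow0$; \ $count_{ij}\leftarrow0$; \ $\hat\ell_{ij}\leftarrow\hat\ell_{ij}+1$
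\STATE \hrulefill
\STATE $B\leftarrow\lfloor1/\gamma^2\rfloor$
\STATE $u_{ij}\leftarrow0$, \ $count_{ij}\leftarrow0$, \ $\hat\ell_{ij}\leftarrow1$ for all $i\ne j$
\FOR{each example $x$}
\STATE predict the labels that nobody vetoes, then receive $y$
\FOR{$i\in y$ and $j\ne i$}
\STATE \textbf{if} $u_{ij}\cdot x\le0$ \textbf{then} \textbf{Update}$(i,j,x)$
\ENDFOR
\FOR{$i\notin y$}
\STATE $j\leftarrow$ the witness of $i$
\STATE \textbf{if} $u_{ij}\cdot x>0$ \textbf{then} \textbf{Update}$(i,j,-x)$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{The committee version}
To handle the fallback rule, replace $u_{ij}$ by perceptrons $u_{ijk}$, $k\in\{0\}\cup[K]$, all starting at zero. A member of this committee is dropped at its $(B+1)$-st update. Label $j$ vetoes $i$ if all remaining members have score at most $0$. On a negative violation, subtract $x$ from one remaining member with positive score. On a positive violation, add $x$ to a remaining member $k\in y$ if there is one, and to member $0$ otherwise. When member $0$ is dropped, restart the whole committee and increase $\hat\ell_{ij}$ by one.

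\paragraph{Prediction cost}
Evaluating every veto takes $K(K-1)$ tests. Algorithm~\ref{alg:predict} always returns the same answer. On an example with at most $r$ labels and no violation, it needs only $O(rK\log K)$ tests in expectation (Lemma~\ref{lem:predict}).

\begin{algorithm}[ht]
\caption{\textbf{Predict}$(x,r)$}
\label{alg:predict}
\begin{algorithmic}
\STATE give every label weight $1$; \ $\hat y\leftarrow\emptyset$
\FOR{$i=1,\dots,K$}
\STATE draw $\lceil4r\ln K\rceil$ labels independently, in proportion to their weights
\IF{none of them vetoes $i$}
\STATE $U\leftarrow$ the set of all labels that veto $i$ \quad \% full scan
\STATE \textbf{if} $U=\emptyset$ \textbf{then} add $i$ to $\hat y$
\STATE \textbf{else if} $U$ has at most $\frac1{2r}$ of the total weight \textbf{then} double the weights in $U$
\ENDIF
\ENDFOR
\STATE \textbf{return} $\hat y$
\end{algorithmic}
\end{algorithm}

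\section{CONCLUSIONS}
\label{sec:concl}

Noise-free multi-way trees with an inverse polynomial margin can be learned in polynomial time without their hierarchy. In the statistical query model they cannot be learned efficiently from label histograms, even with the hierarchy. This gives a computational reason to train on unions of labels, as PLT does, even when the evaluation metric ignores label dependence.

Several questions remain. VETO stores at least quadratically many vectors and does not recover the fast tree itself. We do not know whether statistics of pairs of labels always suffice. The exponent in Theorem~\ref{thm:lower} may not be optimal. An exponential bound should not be expected at logarithmic depth, however, since intersections of $\log K$ halfspaces with margin $1/d$ can be learned one at a time in quasi-polynomial time \citep{ks}.

\begin{thebibliography}{99}
\small
\bibitem[Abbe et~al.(2021)]{abbe} E.~Abbe, P.~Kamath, E.~Malach, C.~Sandon, and N.~Srebro. On the power of differentiable learning versus PAC and SQ learning. \emph{NeurIPS}, 2021.
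\bibitem[Agrawal et~al.(2013)]{mlrf} R.~Agrawal, A.~Gupta, Y.~Prabhu, and M.~Varma. Multi-label learning with millions of labels: recommending advertiser bid phrases for web pages. \emph{WWW}, 2013.
\bibitem[Aspnes et~al.(1994)]{abfr} J.~Aspnes, R.~Beigel, M.~Furst, and S.~Rudich. The expressive power of voting polynomials. \emph{Combinatorica}, 1994.
\bibitem[Blum(1998)]{blum} A.~Blum. On-line algorithms in machine learning. In \emph{Online Algorithms: The State of the Art}, 1998.
\bibitem[Blum et~al.(1998)]{bfkv} A.~Blum, A.~Frieze, R.~Kannan, and S.~Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. \emph{Algorithmica}, 1998.
\bibitem[Bshouty and Feldman(2002)]{bf} N.~Bshouty and V.~Feldman. On using extended statistical queries to avoid membership queries. \emph{JMLR}, 2002.
\bibitem[Busa-Fekete et~al.(2019)]{busa} R.~Busa-Fekete, K.~Dembczy\'nski, A.~Golovnev, K.~Jasinska, M.~Kuznetsov, M.~Sviridenko, and C.~Xu. On the computational complexity of the probabilistic label tree algorithms. arXiv:1906.00294, 2019.
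\bibitem[Choromanska and Langford(2015)]{lom} A.~Choromanska and J.~Langford. Logarithmic time online multiclass prediction. \emph{NIPS}, 2015.
\bibitem[Clarkson(1995)]{clarkson} K.~Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{JACM}, 1995.
\bibitem[Damian et~al.(2024)]{damian} A.~Damian, L.~Pillaud-Vivien, J.~Lee, and J.~Bruna. Computational-statistical gaps in Gaussian single-index models. \emph{COLT}, 2024.
\bibitem[Daniely(2016)]{daniely16} A.~Daniely. Complexity theoretic limitations on learning halfspaces. \emph{STOC}, 2016.
\bibitem[Daniely(2026)]{daniely26} A.~Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.
\bibitem[Daniely et~al.(2012)]{dss} A.~Daniely, S.~Sabato, and S.~Shalev-Shwartz. Multiclass learning approaches: a theoretical comparison with implications. \emph{NIPS}, 2012.
\bibitem[Daniely and Vardi(2021)]{dv} A.~Daniely and G.~Vardi. From local pseudorandom generators to hardness of learning. \emph{COLT}, 2021.
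\bibitem[Dembczy\'nski et~al.(2012)]{demb} K.~Dembczy\'nski, W.~Waegeman, W.~Cheng, and E.~H\"ullermeier. On label dependence and loss minimization in multi-label classification. \emph{Machine Learning}, 2012.
\bibitem[Diakonikolas and Kane(2022)]{dk} I.~Diakonikolas and D.~Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. \emph{COLT}, 2022.
\bibitem[Helmbold et~al.(1990)]{hsw} D.~Helmbold, R.~Sloan, and M.~Warmuth. Learning nested differences of intersection-closed concept classes. \emph{Machine Learning}, 1990.
\bibitem[Jasinska et~al.(2016)]{plt} K.~Jasinska, K.~Dembczy\'nski, R.~Busa-Fekete, K.~Pfannschmidt, T.~Klerx, and E.~H\"ullermeier. Extreme F-measure maximization using sparse probability estimates. \emph{ICML}, 2016.
\bibitem[Kearns(1998)]{kearns} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{JACM}, 1998.
\bibitem[Kearns and Mansour(1999)]{km} M.~Kearns and Y.~Mansour. On the boosting ability of top-down decision tree learning algorithms. \emph{JCSS}, 1999.
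\bibitem[Klivans and Servedio(2008)]{ks} A.~Klivans and R.~Servedio. Learning intersections of halfspaces with a margin. \emph{JCSS}, 2008.
\bibitem[Littlestone(1989)]{littlestone} N.~Littlestone. From on-line to batch learning. \emph{COLT}, 1989.
\bibitem[Majzoubi and Choromanska(2020)]{ldsm} M.~Majzoubi and A.~Choromanska. LdSM: logarithm-depth streaming multi-label decision trees. \emph{AISTATS}, 2020. arXiv:1905.10428.
\bibitem[Menon et~al.(2019)]{menon} A.~Menon, A.~Rawat, S.~Reddi, and S.~Kumar. Multilabel reductions: what is my loss optimising? \emph{NeurIPS}, 2019.
\bibitem[Novikoff(1962)]{novikoff} A.~Novikoff. On convergence proofs on perceptrons. \emph{Symposium on the Mathematical Theory of Automata}, 1962.
\bibitem[Prabhu et~al.(2018)]{parabel} Y.~Prabhu, A.~Kag, S.~Harsola, R.~Agrawal, and M.~Varma. Parabel: partitioned label trees for extreme classification with application to dynamic search advertising. \emph{WWW}, 2018.
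\bibitem[Wydmuch et~al.(2018)]{wydmuch} M.~Wydmuch, K.~Jasinska, M.~Kuznetsov, R.~Busa-Fekete, and K.~Dembczy\'nski. A no-regret generalization of hierarchical softmax to extreme multi-label classification. \emph{NeurIPS}, 2018.
\end{thebibliography}

\clearpage
\begin{center}
{\Large\bf Supplementary Material}\\[1ex]
{\bf Abstract}
\end{center}
\begin{quote}
We state results on prediction cost, shared labels and missing labels. We then prove the upper bounds, followed by the lower bound.
\end{quote}

\section{ADDITIONAL THEORETICAL RESULTS}

\begin{lemma}
\label{lem:predict}
Algorithm~\ref{alg:predict} returns exactly the labels that nobody vetoes. If the example has at most $r$ labels and no violation, the expected number of vetoes evaluated is $O(rK\log K)$.
\end{lemma}

In LdSM a leaf holds many labels and a label may occur in many leaves. Call a label \emph{private} if it occurs in exactly one leaf.

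\begin{theorem}
\label{thm:shared}
Suppose that each leaf carries a subset of $[K]$ containing a private label, that $y(x)$ is the union of the sets at the leaves reached, and that all examples have margin $\gamma$. Given $K$, $\gamma$ and an upper bound $H\le K$ on the depth, a polynomial-time online learner errs in at most $2(H+1)K^3/\gamma^2+K^2$ rounds. It need not know which labels are private.
\end{theorem}

\begin{corollary}
\label{cor:missing}
In the setting of Theorem~\ref{thm:union}, suppose that each true label $j$ is reported independently with a known probability $p_j\ge1/2$ and is otherwise missing. Then the complete label sets can be PAC learned in time polynomial in $K$, $d$, $1/\gamma$ and $1/\epsilon$.
\end{corollary}

\section{THEORETICAL PROOFS}

\subsection{Upper Bounds}

We use the perceptron bound of \citet{novikoff}. Suppose that $u$ starts at zero and receives updates $u\leftarrow u+z$ with $\|z\|\le1$, $u\cdot z\le0$ and $w\cdot z\ge\gamma$, where $w$ is fixed and $\|w\|\le1$. After $T$ updates we have $T\gamma\le w\cdot u\le\|u\|\le\sqrt T$. Hence $T\le1/\gamma^2$.

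\begin{proof}[Proof of Lemma~\ref{lem:closest}]
Since $x$ reaches $j$, it reaches $v_{ji}$ and the common parent of $v_{ij}$ and $v_{ji}$. Suppose that it also reached $v_{ij}$. No example stops at an internal node, so it would reach a leaf $j'$ in the subtree of $v_{ij}$. Then $j'\in y(x)$, $j'\ne i$ and $\ell_{ij'}<\ell_{ij}$, contradicting the choice of $j$. Thus $x$ does not reach $v_{ij}$, so $w_{v_{ij}}\cdot x\le0$. The margin condition gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
We show that in both versions
\begin{equation}
\hat\ell_{ij}\le\ell_{ij}\quad\text{for all }i\ne j\text{ at all times.}
\label{eq:inv}
\end{equation}
This holds initially. Suppose that it has held so far, and consider the updates made to a pair $(i,j)$ while $\hat\ell_{ij}=\ell_{ij}$. Write $v=v_{ij}$ and $v'=v_{ji}$. In a positive update, $i\in y$, so $x$ reaches $v$. In a negative update, $j$ is the witness of $i$, so every $j'\in y$ satisfies
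\[
\ell_{ij'}\ge\hat\ell_{ij'}\ge\hat\ell_{ij}=\ell_{ij}.
\]
By Lemma~\ref{lem:closest}, $x$ then reaches $v'$ but not $v$, and $w_v\cdot x\le-\gamma$.

(a) A covered example that reaches $v$ has $w_v\cdot x\ge\gamma$. The perceptron bound with $w=w_v$ shows that the pair receives at most $B$ updates at this level. It is therefore not restarted, which proves~\eqref{eq:inv}. Each pair receives at most $H(B+1)\le2H/\gamma^2$ updates in total, and every mistake causes an update.

(b) First consider a member $k$ that is a label in the subtree of $v'$. Its positive updates have $k\in y$, so $x$ reaches both $v$ and $v'$. The fallback rule was therefore not used at their parent, and $w_v\cdot x\ge\gamma$. Its negative updates have $w_v\cdot x\le-\gamma$. By the perceptron bound, no such member is dropped.

Consequently, a positive update of member $0$ has no label in the subtree of $v'$. Such an example reaches $v$ but not $v'$. A negative update reaches $v'$ but not $v$. Whenever exactly one of two siblings is reached, its score exceeds that of the other by at least $2\gamma$, whether or not the fallback rule is used. The perceptron bound with $w=(w_v-w_{v'})/2$ shows that member $0$ is not dropped, which proves~\eqref{eq:inv}.

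A committee receives at most $(K+1)(B+1)$ updates. The total is thus at most $K(K-1)H(K+1)(B+1)\le2HK^3/\gamma^2$. In both versions the running time is dominated by one inner product per perceptron.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:union}]
Run the update rule of Algorithm~\ref{alg:train} with $B=\lfloor4/\gamma^2\rfloor$, replacing examples by conditional means. Put $\theta=\epsilon/(4K^2)$, so that the tolerance is $\tau=\theta\gamma/(8\sqrt d)$.

In any state there are fewer than $2K^2$ violation events. The positive violation of $(i,j)$ has indicator $\one[u_{ij}\cdot x\le0]\,\one[i\in y]$. Let $S$ consist of $i$ and all labels that precede $j$ in the order used to choose the witness of $i$. The negative violation has indicator
\[
\one[u_{ij}\cdot x>0]\,\Big(\one[y\cap(S\cup\{j\})\ne\emptyset]-\one[y\cap S\ne\emptyset]\Big).
\]
So for each violation event $\mathcal E$, two union queries estimate $P(\mathcal E)$, or one coordinate of $\E[x\one_{\mathcal E}]$, to within $2\tau$.

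In each round, estimate all the probabilities. If every estimate is at most $\theta$, stop. The probability of any violation is then at most $2K^2(\theta+2\tau)\le\epsilon$.

Otherwise take an event $\mathcal E$, belonging to a pair $(i,j)$, with estimate $\hat p>\theta$. Then $P(\mathcal E)>0$. Let $b=1$ if the violation is positive and $b=-1$ otherwise, and let $\bar z=b\,\E[x\mid\mathcal E]$. If $\hat m$ is the estimate of $\E[x\one_{\mathcal E}]$, then
\[
\|b\hat m/\hat p-\bar z\|\le\frac{2\tau\sqrt d+2\tau}{\theta}\le\frac\gamma2.
\]
Project $b\hat m/\hat p$ onto the halfspace $\{z:u_{ij}\cdot z\le0\}$ and then onto the unit ball. Both sets contain $\bar z$, and the second projection is a rescaling. The result $z$ therefore satisfies $\|z\|\le1$, $u_{ij}\cdot z\le0$ and $\|z-\bar z\|\le\gamma/2$. Call \textbf{Update}$(i,j,z)$.

If~\eqref{eq:inv} holds and $\hat\ell_{ij}=\ell_{ij}$, the previous proof shows that $b\,w_{v_{ij}}\cdot x\ge\gamma$ throughout $\mathcal E$. Hence $w_{v_{ij}}\cdot z\ge\gamma/2$, and the perceptron bound again preserves~\eqref{eq:inv}. There are at most $5HK^2/\gamma^2$ updates, and each round uses at most $4K^2+2d$ queries.

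Finally, if $|y|=1$, then $\one[y\cap S\ne\emptyset]=\sum_{i\in S}\one[i\in y]$. A union query is then a sum of at most $K$ histogram queries.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:predict}]
A label is left out only after a veto has been found, and it is output only after a full scan has found none. This proves the first claim.

If there is no violation, every nonempty $U$ contains a true label. After $T$ doublings, some true label thus has weight at least $2^{T/r}$, while the total weight is at most $Ke^{T/(2r)}$. Hence $T\le r\ln K/(\ln2-\frac12)\le6r\ln K$. At most $r$ full scans find $U=\emptyset$. If the vetoing labels hold more than $1/(2r)$ of the weight, a full scan occurs with probability at most $(1-\frac1{2r})^{4r\ln K}\le K^{-2}$. The expected number of full scans is therefore $O(r\log K)$. Each costs fewer than $K$ tests, and sampling costs $O(rK\log K)$ tests in total.
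\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shared}]
Run the committee version. \emph{Retire} a label $i$ once some $\hat\ell_{ij}$ reaches $H+2$, and from then on ignore all pairs with first index $i$. Also maintain the intersection $Q_i$ of all past label sets that contained $i$, starting from $Q_i=[K]$. Predict the union of the sets $Q_i$ over labels $i$ that are neither retired nor vetoed.

We claim that a private label $i$ is never retired. For private labels $j$ of other leaves, define $\ell_{ij}$ from the two leaves. The proofs of Lemma~\ref{lem:closest} and Theorem~\ref{thm:online}(b) apply when each leaf is represented by its private labels. They give $\hat\ell_{ij}\le\ell_{ij}\le H$ for these $j$.

Now let $j$ be any label with $\hat\ell_{ij}=H+1$. If $i\notin y$, then $y$ contains a private label of another leaf, so $j$ is not the witness. The committee of $(i,j)$ thus receives only positive updates. The argument for Theorem~\ref{thm:online}(b), with $v$ the leaf of $i$ and $v'$ any sibling of $v$, shows that it is not restarted. This proves the claim.

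There are at most $2(H+1)K^3/\gamma^2$ updates, and the sets $Q_i$ shrink at most $K^2$ times. Consider a round in which neither happens. The labels that are neither retired nor vetoed are exactly the unretired labels of $y$, and each of them has $Q_i\subseteq y$. They include a private label $i$ of every leaf reached, and this $Q_i$ contains all labels of that leaf. The prediction therefore equals $y$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:missing}]
Let $\tilde y$ be the reported set. The product $\prod_{j\in S\cap\tilde y}(1-1/p_j)$ lies in $[-1,1]$. Its expectation given $x$ is
\[
\prod_{j\in S\cap y}\big(1-p_j+p_j(1-1/p_j)\big)=\one[y\cap S=\emptyset].
\]
By Hoeffding's inequality, every query of Theorem~\ref{thm:union} can be answered with high probability from polynomially many fresh examples.
\end{proof}

\subsection{Lower Bound}

We define the trees and the distributions, bound what a single query can see, and then prove Theorem~\ref{thm:lower}. Throughout, $K$ is sufficiently large and all estimates are uniform in $d\ge K^2$.

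\paragraph{Parameters}
Let $M$ be the power of two with $\log_2^2K\le M<2\log_2^2K$, and put
\[
D=\Big\lfloor\frac{\log K}{\log M}\Big\rfloor,\quad k=2\log_2M+1,\quad \rho=\lceil\sqrt D\,\rceil,\quad s=\Big\lfloor\frac{\ln d}{16k\ln(2e\rho)}\Big\rfloor,\quad n=\rho s.
\]
Then $2^k=2M^2$, $D=\Theta(\log K/\log\log K)$ and $s=\Theta(\ln d/(\log\log K)^2)$. Consequently,
\begin{equation}
n=\Theta\Big(\frac{\sqrt{\log K}\,\ln d}{(\log\log K)^{5/2}}\Big),\qquad \frac{n}{\log K}\to\infty,\qquad\frac{s}{\rho\log M}\to\infty.
\label{eq:growth}
\end{equation}
With $q=2kM^3e^{-s/(2\rho)}$, the last limit gives
\begin{equation}
Mq\le e^{-s/(4\rho)}\le\tfrac12.
\label{eq:q}
\end{equation}

\paragraph{The trees}
The \emph{skeleton} is the complete $M$-ary tree of depth $D$. Each of its internal nodes owns a \emph{block} of input bits, made of $k$ \emph{sub-blocks} $\xi_1,\dots,\xi_k\in\F_2^n$. Let $V=\F_2^{2\log_2M}$, so $|V|=M^2$. Each sub-block $\xi_j$ has a \emph{secret}, a uniformly random injective linear map $A_j:V\to\F_2^n$. The secrets of all sub-blocks of all nodes are independent. We omit the node from the notation.

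The \emph{state} of a block is $\sigma=\sum_jA_j^\top\xi_j\in V$. For $t\in V\setminus\{0\}$ define
\[
Z_{j,t}=\sum_{l:\,(A_jt)_l=1}(-1)^{\xi_{j,l}},\qquad m_j=\one\big[\,|Z_{j,t}|>s\text{ for some }t\ne0\,\big].
\]
The block is \emph{typical} if $m_1=\dots=m_k=0$.

Fix a bijection between $V$ and the pairs consisting of a \emph{length} in $[M]$ and a \emph{start} in $\mathbb Z_M$. Arrange the $M$ children in a cycle, and let $C(\sigma)$ be the cyclic interval of children with the length and start given by $\sigma$. The routing rule is as follows: \emph{a node sends the example to the children in $C(\sigma)$ if its block is typical, and to all children otherwise.}

To obtain a complete binary hierarchy on $K$ labels, replace each internal skeleton node by a complete binary tree on its $M$ children. Replace each skeleton leaf by a complete binary tree on $K/M^D$ labels.

\begin{lemma}
\label{lem:linear}
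There is a map from the input bits to the unit ball of $\R^d$, independent of the secrets, with the following property. For every choice of secrets, some multi-way tree on this hierarchy assigns to each input exactly the labels below the skeleton leaves that it reaches. Every input is covered and has margin $1/d$.
\end{lemma}

\begin{proof}
Let $L=ks$ and $R=(2e\rho)^{4L}$. The choice of $s$ gives $R\le d^{1/4}$. The features of a block are the multilinear monomials of degree at most $4L$ in its $kn$ signs $(-1)^{\xi_{j,l}}$. There are at most $(ekn/(4L))^{4L}\le R$ of them. Concatenate these features over the fewer than $K$ blocks, divide by $\sqrt{KR}$, and pad with zeros. Since $KR\le d$, this gives a point in the unit ball of $\R^d$.

Each non-root node of the binary tree that replaces an internal skeleton node corresponds to a set $I$ of its children. We want the test at this node to fire exactly when the block is atypical or $C(\sigma)\cap I\ne\emptyset$. Tests below skeleton leaves should always fire. These tests implement the routing rule. Since $C(\sigma)$ is nonempty, some child fires at every internal node reached, so every input is covered.

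Fix $t\ne0$ and let $Z_t=\sum_jZ_{j,t}$. The sign $(-1)^{t\cdot\sigma}=\prod_j(-1)^{(A_jt)\cdot\xi_j}$ is the product of the signs whose sum is $Z_t$. For fixed secrets it is therefore a function of $Z_t$. Let $p_t$ be the polynomial of degree at most $2L$ that agrees with this function on the integers of $[-L,L]$, taking the value $0$ at integers that $Z_t$ cannot attain. For $|z|\le kn$, Lagrange's formula gives
\[
|p_t(z)|\le\sum_{a=-L}^{L}\frac{(2kn)^{2L}}{(L+a)!\,(L-a)!}=\frac{(4kn)^{2L}}{(2L)!}\le(2e\rho)^{2L}=\sqrt R.
\]
Expand $\one[C(\sigma)\cap I\ne\emptyset]=\sum_{t\in V}\alpha_t(-1)^{t\cdot\sigma}$, where $|\alpha_t|\le1$. Put
\[
p=\alpha_0+\sum_{t\ne0}\alpha_tp_t(Z_t),\qquad G=p^2+\sum_{j=1}^k\sum_{t\ne0}\Big(\frac{Z_{j,t}}{s+1}\Big)^{4L}-\frac34.
\]

On a typical block all $|Z_t|\le L$, so $p=\one[C(\sigma)\cap I\ne\emptyset]$. Since $(1+1/s)^s\ge2$, the double sum is then at most $kM^22^{-4k}\le1/2$. On an atypical block the double sum is at least $1$. Thus $G\ge1/4$ when the test should fire, and $G\le-1/4$ otherwise. For tests that always fire, take $G=1$.

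The polynomial $G$ has degree at most $4L$, and $|G|\le2M^4R$ on all inputs. By Parseval's identity, the vector of its multilinear coefficients has norm at most $2M^4R$. Dividing this vector by $2M^4R$ gives a weight vector of norm at most $1$, with margin at least
\[
\frac1{8M^4R\sqrt{KR}}\ge\frac1{8M^4d^{5/8}}\ge\frac1d.\qedhere
\]
\end{proof}

\paragraph{The distributions}
We identify a distribution on input bits with its density relative to the uniform distribution. For every choice of secrets, a uniform block has a uniform state, because each $A_j^\top$ is surjective. For $a\in[M]$, let
\[
\nu_a=M\cdot\one[\sigma\text{ has length }a].
\]
This is the law of a uniform block conditioned on having length $a$. Under $\nu_a$, each child belongs to $C(\sigma)$ with probability $a/M$. By Hoeffding's inequality, a uniform block is atypical with probability at most $2kM^2e^{-s^2/(2n)}$. Under $\nu_a$ this probability is therefore at most $q$.

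Let $\eta=1/(2^k-1)\le M^{-2}$, and define
\begin{equation}
\beta=\eta\Big(2^k\prod_{j}(1-m_j)-\prod_j(1-2m_j)\Big)=\sum_{T\subsetneq[k]}(-1)^{|T|}\,\frac{2^k-2^{|T|}}{2^k-1}\prod_{j\in T}m_j.
\label{eq:beta}
\end{equation}
The first expression shows that $\beta=1$ on typical blocks and $\beta=\pm\eta$ on atypical blocks. In the second, every term omits at least one $m_j$. So $\beta$ is close to the indicator of typical blocks, yet each of its terms ignores an entire sub-block.

Consider a skeleton node of height $h\ge1$, where leaves have height $0$, and an index $a$ with $h\le a\le M$. We define a distribution $\mu_{h,a}$ on all blocks of its subtree.
\begin{itemize}
\item If $a=M$, all blocks are independent with law $\nu_M$. Every node then sends the example to all its children.
\item If $a<M$ and $h=1$, the only block has law $\nu_a$ conditioned on being typical.
\item If $a<M$ and $h\ge2$, draw the block of the node from $\nu_a$, and choose an index $a_c$ for each child $c$ as follows.
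\begin{itemize}
\item If the block is typical, set all $a_c=M$.
\item Otherwise set all $a_c=a$, and draw two children $c_1,c_2$ independently and uniformly. If $c_1\in C(\sigma)$ and $c_2\notin C(\sigma)$, then with probability $\eta M^2$ add $\mathrm{sign}(\beta)$ to $a_{c_1}$ and subtract it from $a_{c_2}$.
\end{itemize}
Finally, draw the subtrees of the children independently from $\mu_{h-1,a_c}$.
\end{itemize}
The recursion is well defined because $h-1\le a_c\le M$.

\begin{lemma}
\label{lem:count}
Under $\mu_{h,a}$, an example that starts at the node reaches exactly $aM^{h-1}$ skeleton leaves. Moreover, suppose that $h\ge2$ and $a<M$, and let $g_c$ indicate that the node sends the example to child $c$. Then
\begin{equation}
g_c\,\E\Big[\frac{a_c}M\;\Big|\;\text{block of the node}\Big]=\frac aM+\beta\Big(\one[c\in C(\sigma)]-\frac aM\Big).
\label{eq:key}
\end{equation}
\end{lemma}

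\begin{proof}
The count is clear if $a=M$ or $h=1$. Otherwise use induction. A typical block selects $a$ children and all leaves below them. An atypical block selects all children, which contribute $\sum_ca_cM^{h-2}=aM^{h-1}$ leaves.

On a typical block, both sides of~\eqref{eq:key} equal $\one[c\in C(\sigma)]$. On an atypical block $g_c=1$. For $c\in C(\sigma)$, the conditional mean of $a_c-a$ is
\[
\mathrm{sign}(\beta)\cdot\frac1M\cdot\frac{M-a}M\cdot\eta M^2=\beta(M-a).
\]
For $c\notin C(\sigma)$, the same calculation gives $-\beta a$. Both agree with~\eqref{eq:key}.
\end{proof}

The family $\mathcal F$ has one member for each choice of secrets. Its input bits have law $\mu_{D,D}$, and its features and labels are given by Lemma~\ref{lem:linear}.

\paragraph{What one query sees}
Let $f(A,\xi)$ be a function of some sub-blocks $\xi$ and of their secrets $A$. With $\xi$ uniform, define
\[
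\|f\|_*=\sup_\phi\;\E_A\big|\E_\xi[\phi(\xi)f(A,\xi)]\big|,
\]
where $\phi$ ranges over $[-1,1]$-valued functions that do not depend on the secrets. This is a seminorm, and $\|f\|_*\le\E|f|$. If $g(A',\xi')$ depends on a disjoint set of sub-blocks and their secrets, then
\begin{equation}
\|fg\|_*\le\|f\|_*\,\E|g|.
\label{eq:product}
\end{equation}
Indeed, the secrets are independent, so for every $\phi$,
\[
\E_{A,A'}\big|\E_{\xi,\xi'}[\phi fg]\big|\le\E_{A',\xi'}\Big[|g|\;\E_A\big|\E_\xi[\phi(\xi,\xi')f]\big|\Big]\le\E|g|\;\|f\|_*.
\]
Taking $g=1$ shows that allowing $\phi$ to read further sub-blocks does not change $\|f\|_*$.

\begin{lemma}
\label{lem:hide}
Let $\zeta=4M^4(2^n-1)^{-1/2}$. Suppose that $f:V\to\R$ does not depend on the secrets, and that $\E f=0$ and $\E|f|\le2$ under the uniform distribution on $V$. Then $\|f(\sigma)\|_*\le\zeta$ and $\|\beta f(\sigma)\|_*\le\zeta$.
\end{lemma}

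\begin{proof}
For $t\ne0$, the vector $A_jt$ is uniform on $\F_2^n\setminus\{0\}$. The Cauchy--Schwarz inequality and Parseval's identity give $\|(-1)^{(A_jt)\cdot\xi_j}\|_*\le(2^n-1)^{-1/2}$.

Let $T\subsetneq[k]$ and pick $j\notin T$. The function $(-1)^{t\cdot\sigma}\prod_{j'\in T}m_{j'}$ equals $(-1)^{(A_jt)\cdot\xi_j}$ times a function of the other sub-blocks and their secrets that is bounded by $1$. By~\eqref{eq:product}, its seminorm is also at most $(2^n-1)^{-1/2}$.

The function $f$ is a combination of fewer than $M^2$ characters $(-1)^{t\cdot\sigma}$ with $t\ne0$, whose coefficients are at most $2$ in absolute value. Taking $T=\emptyset$ gives the first bound. The sum in~\eqref{eq:beta} has fewer than $2M^2$ terms, with coefficients at most $1$ in absolute value. This gives the second bound.
\end{proof}

\begin{lemma}
\label{lem:main}
Let $Y$ be the indicator that the example reaches a given skeleton leaf. Then
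\[
\|\mu_{D,D}-1\|_*\le3e^{-n/8}\qquad\text{and}\qquad\|\mu_{D,D}Y-D/M\|_*\le3e^{-n/8}.
\]
\end{lemma}

\begin{proof}
Within a subtree, let $Y$ indicate that a given leaf is reached from the root of that subtree. Let $\delta_h$ be the maximum of $\|\mu_{h,a}-1\|_*$ and $\|\mu_{h,a}Y-a/M\|_*$ over all leaves and all $h\le a<M$. Clearly $\delta_1\le2$.

First consider the index $M$. The density $\mu_{h,M}$ is a product of fewer than $K$ copies of $\nu_M$. Replace them by $1$ one at a time. Lemma~\ref{lem:hide}, applied to $f=\nu_M-1$, and~\eqref{eq:product} give
\begin{equation}
\|\mu_{h,M}-1\|_*\le K\zeta.
\label{eq:full}
\end{equation}
Also $\mu_{h,M}Y=\mu_{h,M}$, because every leaf is reached.

Now let $h\ge2$ and $a<M$. For a vector $\mathbf a=(a_c)$ of child indices, let $W_{\mathbf a}$ be $\nu_a$ times the conditional probability of choosing $\mathbf a$. This function is nonnegative and depends only on the top block and its secrets. It satisfies
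\begin{equation}
\sum_{\mathbf a}W_{\mathbf a}=\nu_a,\qquad\sum_{\mathbf a\ne(M,\dots,M)}\E W_{\mathbf a}\le q.
\label{eq:W}
\end{equation}
If the leaf lies below child $c$, then $Y=g_cY'$, where $Y'$ is the corresponding indicator in the subtree of $c$. Hence
\[
\mu_{h,a}=\sum_{\mathbf a}W_{\mathbf a}\prod_{c'}\mu_{h-1,a_{c'}},\qquad
\mu_{h,a}Y=\sum_{\mathbf a}W_{\mathbf a}\,g_c\,\big(\mu_{h-1,a_c}Y'\big)\prod_{c'\ne c}\mu_{h-1,a_{c'}}.
\]

In each summand, replace the $M$ child factors one at a time by constants: $\mu_{h-1,a_{c'}}$ by $1$, and $\mu_{h-1,a_c}Y'$ by $a_c/M$. These factors depend on disjoint sets of blocks and their secrets. Before and after replacement they are nonnegative with mean at most $1$. By~\eqref{eq:product} and~\eqref{eq:full}, one replacement changes the summand by at most $K\zeta\,\E W_{\mathbf a}$ in seminorm if the index of the child is $M$. Otherwise it changes the summand by at most $\delta_{h-1}\E W_{\mathbf a}$. By~\eqref{eq:W}, the total change in either sum is at most $MK\zeta+Mq\,\delta_{h-1}$.

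After the replacements, the first sum equals $\nu_a$, and $\|\nu_a-1\|_*\le\zeta$ by Lemma~\ref{lem:hide}. By~\eqref{eq:key}, the second sum equals
\[
\frac aM+\frac aM(\nu_a-1)+\beta f(\sigma),\qquad\text{where } f(\sigma)=\nu_a\cdot\Big(\one[c\in C(\sigma)]-\frac aM\Big).
\]
Here $\E f=0$ and $\E|f|\le1$, so Lemma~\ref{lem:hide} shows that this sum is within $2\zeta$ of $a/M$. We have proved
\[
\delta_h\le Mq\,\delta_{h-1}+(MK+2)\zeta.
\]
By~\eqref{eq:q},
\[
\delta_D\le2e^{-s(D-1)/(4\rho)}+2(MK+2)\zeta.
\]
Since $D-1\ge\rho^2/2$ and $n=\rho s$, the first term is at most $2e^{-n/8}$. Since $n/\log K\to\infty$, the second is at most $e^{-n/8}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Part (a) follows from Lemmas~\ref{lem:linear} and~\ref{lem:count}, with $r=KD/M\le K/\log_2K$.

For part (b), use~\eqref{eq:growth} to choose $c_0$ so that $\Lambda\le e^{n/32}$, and take $K_0$ large enough that $\Lambda\ge10K$. Put $\delta=3\Lambda^{-4}$. The feature map does not depend on the secrets, so every query function can be regarded as a function $\phi(\xi)$ of the input bits. Define the \emph{default answer} to a histogram query to be $\E_\xi\phi$ if $S=[K]$, and $\frac rK\E_\xi\phi$ if $|S|=1$, where $\xi$ is uniform. By Lemma~\ref{lem:main}, for every fixed query,
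\begin{equation}
\E_A\big|\text{true value}-\text{default answer}\big|\le\delta.
\label{eq:default}
\end{equation}
Let the oracle give the default answer whenever it is valid, and the true value otherwise.

Fix the random coins of the learner and run it on default answers only. This produces at most $\Lambda$ queries and a predictor $\hat y$, none of which depends on the secrets. By~\eqref{eq:default}, Markov's inequality and a union bound, all these answers are valid except with probability $\Lambda^2\delta$ over the secrets. When they are valid, the actual run also outputs $\hat y$.

Apply~\eqref{eq:default} with $\phi=\one[i\in\hat y(x)]$ and $S=\{i\}$ for each label $i$. Averaged over the secrets, the precision of $\hat y$ is at most
\[
\frac1{\hat r}\sum_{i=1}^K\Big(\frac rK\,\E_\xi\one[i\in\hat y]+\delta\Big)\le\frac rK+K\delta.
\]
The precision of the actual output, averaged over the secrets and the coins, is therefore at most $r/K+K\delta+\Lambda^2\delta\le r/K+1/\Lambda$. Some choice of secrets gives a value no larger than this average.
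\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:split}]
The root split separates the two halves of the $M$ children of the skeleton root. An example goes to both sides only if the root block is atypical or the interval $C(\sigma)$, which has length $D$, meets both halves. The multi-way penalty is the probability of going to both sides, and is thus at most $q+2D/M=o(1)$. The two halves are equally likely to contain $C(\sigma)$, so the balancing term is at most $q=o(1)$. For each label $i$ we have $|P_R^i-P_L^i|=1-P(\text{both sides}\mid i\in y)$. Every example has $r$ labels, so the class integrity term equals $1-P(\text{both sides})=1-o(1)$.

For an arbitrary split, let $g(x)\in[-1,1]$ be the indicator of going right minus the indicator of going left. The class integrity term minus the balancing term is
\[
\Delta=\frac1r\sum_i\big|\E[g(x)\one[i\in y]]\big|-\big|\E[g(x)]\big|\in[0,1].
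\]
For the split produced by default answers,~\eqref{eq:default} gives
\[
\E_A\Delta\le\Big(|\E_\xi g|+\frac{K\delta}r\Big)-\big(|\E_\xi g|-\delta\big)\le2K\delta.
\]
As in the previous proof, the actual output differs from this split with probability at most $\Lambda^2\delta$. Its average value of $\Delta$ is thus at most $2K\delta+\Lambda^2\delta\le1/\Lambda$, and some choice of secrets gives a value no larger than this average.
\end{proof}

\end{document}
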